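# The Cost of Relative Error in the Friedkin-Johnsen Model on Signed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a signed graph, the disagreement at the Friedkin-Johnsen equilibrium splits into disagreement with friends and agreement with opponents. One call to a Laplacian solver gives their sum with small relative error, but the known fast algorithm gives each part only with additive error. In this paper, we show that the cost of relative error for either part is governed by the nullity $r$ of the Laplacian of the edges with the corresponding sign. We consider unweighted graphs with $n$ nodes and $m$ edges, opinions of $O(\log n)$ bits, and inverse-polynomial relative error. We first give a randomized algorithm running in time $\tilde O(m+\min\{mr,r^{\omega}\})$, where one may take $\omega=2.38$. We then prove unconditional lower bounds in restricted models. If the graph is accessed through solver calls and matrix-vector products of logarithmic precision, then $r$ calls are necessary and sufficient, up to factors polylogarithmic in $n$. If the edges are divided between two parties, then $\Omega(r^2/\log r)$ bits of communication are necessary and $\tilde O(n+r^2)$ suffice. Both lower bounds hold for approximation factors as large as $2^{cr}$, for a constant $c>0$. Finally, we show that exact opinion maximization needs $\Omega(n^2/\log n)$ bits of communication even with a budget of one node. With an unrestricted budget, a nearly-linear time exact algorithm would compute minimum witness products in matrix multiplication time.

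## I. Introduction

Opinions in a social network are shaped by the people one trusts and also by the people one opposes. The Friedkin-Johnsen (FJ) model [1] is a standard description of this process, and its extension to signed graphs covers both kinds of ties [2], [3]. Since its equilibrium solves a diagonally dominant linear system, Laplacian solvers have become a main tool for evaluating it on large networks [3], [4].

Zhou, Sun, Xu, Li, and Zhang [3] considered five measures of the signed equilibrium and approximated all of them with one solver call. For internal conflict, disagreement, and polarization, their error is relative. The other two measures are specific to signed graphs: the disagreement with friends $F$ and the agreement with opponents $E$. For these two the error is only additive, although $F+E$ is exactly the disagreement.

This raises a natural question: *is it harder to obtain $F$ or $E$ with relative error than to obtain $F+E$?* Either part can be exponentially small, but this does not settle the matter. On unsigned graphs with nonnegative opinions, even exponentially small entries of the equilibrium can be found with relative error in almost-linear time [5]. For $F$ and $E$, the only earlier route we know is essentially to solve the system exactly. This takes $\tilde O(n^\omega)$ time [6], or $\tilde O(n)$ rounds of iterative refinement [7].

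We answer the question in terms of one parameter $r$. For $F$, it is the number of connected components formed by the positive edges. For $E$, it is the number of bipartite components formed by the negative edges. Isolated nodes count in both cases. For unweighted graphs, opinions of $O(\log n)$ bits, and inverse-polynomial relative error, our contributions are the following.

- We approximate $F$ and $E$ with relative error in randomized time $\tilde O(m+\min\{mr,r^\omega\})$. This is nearly linear whenever $r\le m^{1/\omega}$, however small the measure is.
- We determine, up to polylogarithmic factors, how many solver calls and matrix-vector products of logarithmic precision are needed. The number is $O((r+1)\log n)$ and $\Omega(r/\log^3 n)$.
- We show that two parties who share the edges need $\Omega(r^2/\log r)$ bits, and that $\tilde O(n+r^2)$ bits suffice. In particular, on graphs with *one* negative edge, $F+E$ costs $\tilde O(n)$ bits, whereas approximating $E$ within a factor $2^{cn}$ costs $\Omega(n^2/\log n)$ bits.
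- We prove the same nearly quadratic bound for the sign of one structure centrality, and for exact opinion maximization with a budget of one node. We also reduce the minimum witness product to exact opinion maximization with an unrestricted budget.

The lower bounds for $F$ and $E$ concern calls, communication, and streaming. They do not bound the running time of unrestricted algorithms.

## II. Preliminaries

This section fixes the notation, the opinion model, and the models of computation.

### A. Notations

We write $e_i$ for the $i$-th unit vector and $\|x\|_X=(x^\top Xx)^{1/2}$ for $X\succeq0$. For a matrix, $\|X\|_\infty$ is the largest absolute row sum, and $\oplus$ denotes the block-diagonal sum. Floors of vectors are taken entrywise, and logarithms are binary. We write $a\approx_\epsilon b$ if $(1-\epsilon)a\le b\le(1+\epsilon)a$.

The notation $\tilde O(\cdot)$ hides factors polylogarithmic in $n$. We let $\omega$ be any constant larger than the exponent of matrix multiplication. Finally, $\chi(x)=\exp(2\pi\mathrm{i}x)$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$.

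### B. Signed Graphs and the Friedkin-Johnsen Model

Let $\mathcal G$ be a connected simple signed graph with $n\ge2$ nodes and $m$ edges. Its positive and negative edges form spanning subgraphs $\mathcal G^+$ and $\mathcal G^-$. Their Laplacians $L^\pm=(B^\pm)^\top B^\pm$, where $B^\pm$ are the incidence matrices, are given by
$$x^\top L^+x=\sum_{(i,j)\in\mathcal G^+}(x_i-x_j)^2,\qquad x^\top L^-x=\sum_{(i,j)\in\mathcal G^-}(x_i+x_j)^2 .$$
Put $L=L^++L^-$ and $M=I+L$. Then $I\preceq M\preceq2nI$ and $L^\pm\preceq M$.

For internal opinions $s\in[-1,1]^n$, the equilibrium expressed opinions are $z=M^{-1}s$. The two measures of [3] that we study are
$$F(\mathcal G,s)=z^\top L^+z,\qquad E(\mathcal G,s)=z^\top L^-z .$$
To treat them together, we fix $H\in\{L^+,L^-\}$ and set
$$\Phi=z^\top Hz,\qquad r=\dim\ker H .$$
We assume throughout that $2^bs$ is an integer vector for some $b=O(\log n)$, and that $n^{-O(1)}\le\epsilon<1/2$. Estimates are returned in floating point.

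**Lemma II.1** ([3], [8]). *There is an algorithm $\mathrm{SignedSolver}(M,x,\delta)$ that returns a vector $f$ with*
$$\|f-M^{-1}x\|_M\le\delta\|M^{-1}x\|_M. \tag{1}$$
*If $x$ has $O(\log n)$-bit entries and $\delta\ge n^{-O(1)}$, it succeeds with high probability in time $\tilde O(m)$.*

In this range the time bound also holds for bit operations (see [5, Lemma 1.5]), and $f$ can be taken to have $O(\log n)$-bit entries.

### C. Models of Computation

A *$\beta$-bit call*, where $\beta\ge\log n$, submits an integer vector $x$ with $\|x\|_\infty\le2^\beta$. It asks for $L^+x$, for $L^-x$, or for a vector satisfying (1) with a chosen $\delta\ge2^{-\beta}$. An *oracle algorithm* is given $s$, the degrees, and $H$, and learns about the other edges only through calls. Its computation is unlimited, and it must work for all valid answers.

In the *two-party model*, the edges are divided between Alice and Bob. Both know the node set and $s$, and they share random bits. The number of rounds is unrestricted. Our lower bounds apply to the worst-case cost of randomized algorithms with success probability $2/3$.

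The next lemma connects the two models.

**Lemma II.2.** *Suppose that all edges not known to both players lie inside a known set of $n_0$ nodes. Then the players can answer a $\beta$-bit call deterministically with $O(n_0\beta^2)$ bits.*

*Proof.* Write $L=L_0+L_A+L_B$ for the common edges, Alice's edges, and Bob's edges. For a product, each player sends the at most $n_0$ nonzero entries of his or her contribution.

For a solver call we use the sparsification theorem of [9], which applies to any sum of rank-one positive semidefinite matrices. It gives nonnegative weights on $O(n_0)$ of Alice's edges whose weighted Laplacian lies between $L_A$ and $2L_A$. Comparing diagonals shows that the weights are at most $2n$. Alice rounds them up to multiples of $n^{-2}$ and sends them, and Bob does the same. Rounding adds at most $n^{-2}L\preceq I$. Both players therefore know a matrix $\tilde M$ with $M\preceq\tilde M\preceq2M$.

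The step $f\leftarrow f+\tilde M^{-1}(x-Mf)$ at least halves the error in the $M$-norm. The players perform $\beta+1$ steps from $f=0$. A nonzero integer vector $x$ has $\|M^{-1}x\|_M\ge(2n)^{-1/2}$. Hence the iterates can be rounded to $O(\beta)$ bits per entry with total additional relative error at most $2^{-\beta-1}$. Each step then costs $O(n_0\beta)$ bits. ∎

The algorithm of [3] obtains $F+E$ with $O(1)$ calls of $O(\log n)$ bits, and hence with $\tilde O(n)$ bits of communication.

## III. Fast Evaluation with Relative Error

In this section, we replace $s$ by another vector of short integers for which $\Phi$ is larger by a known power of four. Once $\Phi$ is large, an additive estimate is also a relative one.

### A. Changes of Opinion That Preserve the Measure

Let $U\in\{0,\pm1\}^{n\times r}$ be the following basis of $\ker H$. For $H=L^+$, its columns are the indicators of the components of $\mathcal G^+$. For $H=L^-$, each bipartite component of $\mathcal G^-$ gives a column equal to $+1$ on one side and $-1$ on the other. The columns have disjoint supports, so the integer matrix $C=MU$ has $O(m)$ nonzero entries. Define
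$$\phi(x)=\|M^{-1}x\|_H,\qquad \Delta(x)=\min_{c\in\mathbb R^r}\|x-Cc\|_2 .$$
Thus $\Phi=\phi(s)^2$.

**Lemma III.1.** *The following statements hold.*

1. *Every vector $f$ is within Euclidean distance $2n\|f\|_H$ of $\ker H$.*
2. *For all $x$ and $c$, we have $\phi(x-Cc)=\phi(x)\ge\Delta(x)/(4n^2)$.*
3. *If $x$ is an integer vector, then $\phi(x)=0$ or $\phi(x)\ge(2n)^{-2r-2}$.*

*Proof.* On an unsigned graph with $N$ nodes, a nonzero Laplacian eigenvalue is at least $N^{-2}$. Indeed, a unit eigenvector sums to zero on each component and has an entry of magnitude at least $N^{-1/2}$. It therefore changes by at least $N^{-1/2}$ along some path, and the Cauchy-Schwarz inequality gives the bound. If $Hf=\lambda f$, then $(f,-f)$ is an eigenvector with eigenvalue $\lambda$ for the unsigned double cover on $2n$ nodes [3], [10]. So the nonzero eigenvalues of $H$ are at least $(2n)^{-2}$, which proves 1).

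The equality in 2) follows from $HU=0$. The inequality follows from 1) and $\|x-Cc\|_2\le2n\|M^{-1}x-Uc\|_2$.

For 3), suppose that $\phi(x)>0$, so that $\Delta(x)>0$. Then $\Delta(x)^2$ is the Gram determinant of $[C\ \ x]$, a positive integer, divided by $\det(C^\top C)$. The columns of $C$ have norm at most $(2n)^2$. Hadamard's inequality gives $\Delta(x)\ge(2n)^{-2r}$, and 2) completes the proof. ∎

### B. Repeated Rescaling

If $\phi(x)$ is small, then $x$ is close to the column space of $C$. We can subtract a nearby integer combination of these columns and double the remainder. Algorithm 1 repeats this step. It adapts the integer-residual refinement of Wan [7], with corrections restricted to $\ker H$.

> **Algorithm 1:** $\mathrm{Rescale}(x,\epsilon)$
>
> **Input:** an integer vector $x$ and an error parameter $\epsilon$
>
> **Output:** an estimate of $\phi(x)^2$
>
> 1. For $j=0,1,\dots,\lceil(2r+3)\log(2n)\rceil$:
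>    - If $x=0$, return $0$.
>    - Set $f\leftarrow\mathrm{SignedSolver}(M,x,\epsilon/(4\|x\|_1))$.
>    - If $\|f\|_H\ge1$, return $4^{-j}\|f\|_H^2$.
>    - Set $c\leftarrow(U^\top U)^{-1}U^\top f$ and $x\leftarrow2(x-MU\lfloor c\rfloor)$.
> 2. Return $0$.

**Lemma III.2.** *Let $x_0$ be an integer vector with $\|x_0\|_2\le n^{O(1)}$. If all solver answers satisfy (1), then $\mathrm{Rescale}(x_0,\epsilon)\approx_\epsilon\phi(x_0)^2$. Each round takes $\tilde O(m)$ time and $O(1)$ calls of $O(\log n)$ bits. If $\phi(x_0)\ge n^{-O(1)}$, there are only $O(\log n)$ rounds.*

*Proof.* By Lemma III.1, round $j$ starts with $\phi(x)=2^j\phi(x_0)$. Since $H\preceq M$ and $\|M^{-1}x\|_M\le\|x\|_1$, we have
$$\big|\,\|f\|_H-\phi(x)\big|\le\|f-M^{-1}x\|_M\le\epsilon/4 .$$
So a value returned with $\|f\|_H\ge1$ is an $\epsilon$-approximation. The test succeeds once $2^j\phi(x_0)\ge2$. By Lemma III.1(3), this happens within the loop unless $\phi(x_0)=0$, in which case the output is $0$.

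It remains to check that the numbers stay short. If the test fails, then
$$\|M^{-1}x-U\lfloor c\rfloor\|_2\le\|M^{-1}x-f\|_2+\|f-Uc\|_2+\sqrt n\le1+2n+\sqrt n\le4n ,$$
because $Uc$ is the projection of $f$ onto $\ker H$. The next $x$ is therefore an integer vector of norm at most $16n^2$. ∎

### C. Rescaling in One Step

We next skip all but $O(\log n)$ rounds by solving a small regression problem exactly. We use two known results.

- For any fixed subspace of $\mathbb R^n$ of dimension at most $r+1$, one can sample a matrix $S$ obliviously such that, with high probability, $\frac12\sqrt p\,\|v\|_2\le\|Sv\|_2\le\frac32\sqrt p\,\|v\|_2$ on the subspace. The matrix has $\tilde O(r+1)$ rows, entries in $\{0,\pm1\}$, and $p=\tilde O(1)$ nonzero entries per column [11].
- A nonsingular $r\times r$ integer system with $O(\log n)$-bit data can be solved exactly in $\tilde O(r^\omega)$ expected bit operations [6].

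**Lemma III.3.** *Let $r\ge1$, and let $x$ be an integer vector with $\|x\|_2\le n^{O(1)}$. In time $\tilde O(m+r^\omega)$, with high probability, one can either determine that $\phi(x)=0$, or find an integer $j\ge0$ and an integer vector $x'$ with*
$$\phi(x')=2^j\phi(x)\ge\frac1{6n^2},\qquad\|x'\|_2\le4\|x\|_2+2n^{3/2}.$$

*Proof.* Sample $S$ for the span of $x$ and the columns of $C$. Compute $SC$ and $Sx$, and solve the normal equations for the exact minimizer $c^*$ of $\|Sx-SCc\|_2$. Its entries have $O(r\log n)$ bits over a common denominator. Define $\lambda\ge0$ by
$$p\lambda^2=\|Sx-SCc^*\|_2^2=\|Sx\|_2^2-(Sx)^\top SCc^* .$$
The last expression can be evaluated exactly in time $\tilde O(r^2)$. The embedding gives
$$\|x-Cc^*\|_2\le2\lambda,\qquad\lambda\le\tfrac32\Delta(x)\le\tfrac32\|x\|_2 .$$

If $\lambda=0$, then $\phi(x)=0$. Otherwise let $j\ge0$ be the least integer with $2^j\lambda\ge1$. Then $j=O(r\log n)$ and $2^j\lambda\le2\|x\|_2$. Put
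$$x'=2^jx-C\lfloor2^jc^*\rfloor=2^j(x-Cc^*)+MU\big(2^jc^*-\lfloor2^jc^*\rfloor\big).$$
The second expression gives the bound on $\|x'\|_2$. Lemma III.1(2) gives
$$\phi(x')=2^j\phi(x)\ge\frac{2^j\cdot\frac23\lambda}{4n^2}\ge\frac1{6n^2}.$$

The first expression for $x'$ involves long integers, but $x'$ itself is short. It is determined by its residue modulo any integer $P=n^{O(1)}$ larger than twice the norm bound. We reduce $2^j$ and $\lfloor2^jc^*\rfloor$ modulo $P$ in time $\tilde O(r^2)$, and then evaluate $x'$ modulo $P$ in time $\tilde O(m)$. ∎

**Theorem III.4.** *Let $\Phi$ be $F$ or $E$, let $s$ have $O(\log n)$-bit entries, and let $\epsilon\ge n^{-O(1)}$. With high probability, an estimate $\tilde\Phi\approx_\epsilon\Phi$ can be obtained within each of the following bounds:*

1. *time $\tilde O(m+\min\{mr,r^\omega\})$;*
2. *$O((r+1)\log n)$ calls of $O(\log n)$ bits;*
3. *$\tilde O(n+r^2)$ bits of two-party communication.*

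*Proof.* Start from the integer vector $x=2^bs$. Algorithm 1 gives 2) and the time bound $\tilde O(m(r+1))$. Applying Lemma III.3 first, and then Algorithm 1 to $x'$, gives the time bound $\tilde O(m+r^\omega)$.

For 3), each player sends a maximal set of his or her edges of the relevant sign whose incidence vectors are linearly independent. These at most $2n$ edges determine $\ker H$, and hence $U$. The players sample $S$ with shared randomness and exchange their contributions to $SC$, using $\tilde O(r^2)$ bits. Both compute $c^*$ and $j$. They obtain $x'$ modulo $P$ with one product, and finish with $O(\log n)$ rounds of Algorithm 1. By Lemma II.2, these steps cost $\tilde O(n)$ bits. If $r=0$, Algorithm 1 alone suffices. ∎

## IV. Lower Bounds for Relative Error

In this section, we encode the inner product of two vectors of long numbers in a single expressed opinion. Each player supplies the digits of one vector as a dense set of edges on few nodes.

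The difficulty is that influence in an undirected graph flows both ways. The equilibrium is therefore not a bilinear function of the digits, and its nonlinear terms would overwhelm the low-order digits that we need. We arrange for all of this feedback to depend only on the Gram matrices of the two inputs, and we fix those matrices by the pigeonhole principle. Enough inputs remain for a Fourier argument.

### A. Realizing a Matrix by an Unweighted Graph

Call a symmetric integer matrix $K$ *admissible* if it is not diagonal, its off-diagonal entries have magnitude at most $128$, and every slack $\sigma_i=K_{ii}-\sum_{j\ne i}|K_{ij}|$ lies in $[1,144]$. Such a matrix is positive definite. The following construction is a blow-up of Gremban's double cover [10].

**Lemma IV.1.** *Let $K$ be admissible of order $N$, let $\xi=(4K)^{-1}e_{i_0}$, and let $\gamma\in\{1,3\}$. There are a connected bipartite unsigned graph $\mathcal B_\gamma(K)$ on $2048N+2$ nodes, with Laplacian $L_{\mathcal B}$, and a vector $s$ with entries in $\{0,\pm1\}$, such that $x=(\gamma I+L_{\mathcal B})^{-1}s$ has the following properties.*

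1. *It vanishes at two nodes, called hubs.*
2. *For each index $i$, it equals $\xi_i$ at two nonadjacent nodes $o_i,o_i'$ on opposite sides. If $i\ne i_0$, then $s$ vanishes at these nodes.*

*The number of edges is linear in the number of nonzero entries of $K$. Changing the sign of an off-diagonal entry $K_{ij}=K_{ji}$ affects only the edges created for that entry, and changes neither $s$ nor any degree.*

*Proof.* Besides the hubs, take nodes $(i,\tau,\alpha,c)$, where $i$ is an index of $K$, $\tau\in\{\pm1\}$, $\alpha\in\{0,1\}$ is the side, and $c\in\mathbb Z_{512}$. Put $\mu_i=2\sigma_i-(\gamma+1)/2$, and create the following edges.

- For each ordered pair $i\ne j$ and each $0\le a<4|K_{ij}|$, join $(i,\tau,0,c)$ to $(j,-\tau\operatorname{sign}K_{ij},1,c+a)$.
- For each $0\le a<\mu_i$, join $(i,\tau,0,c)$ to $(i,-\tau,1,c+a)$.
- Join one hub to all nodes with $\alpha=0$, and the other to all nodes with $\alpha=1$.

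The graph is simple, connected, and bipartite. Let $s$ equal $\tau$ at the nodes $(i_0,\tau,\alpha,c)$ and $0$ elsewhere.

Consider the vector $x$ equal to $\tau\xi_i$ at $(i,\tau,\alpha,c)$ and to $0$ at the hubs. It sums to zero on each side, so the hub equations hold. At $(i,\tau,\alpha,c)$, the entry of $(\gamma I+L_{\mathcal B})x$ is
$$\tau\Big[\Big(\gamma+1+2\mu_i+4\sum_{j\ne i}|K_{ij}|\Big)\xi_i+4\sum_{j\ne i}K_{ij}\xi_j\Big]=\tau(4K\xi)_i ,$$
which is the entry of $s$. Take $o_i=(i,1,0,0)$ and $o_i'=(i,1,1,0)$. ∎

### B. Encoding an Inner Product

Let $\ell$ be a sufficiently large integer, and put
$$T=2^{\ell/10},\qquad d=\Big\lfloor\frac{\ell}{40\log(\ell+1)}\Big\rfloor,\qquad q=d+25 .$$
For $Z\in\{\pm1\}^{d\times\ell}$, each off-diagonal entry of $ZZ^\top$ takes one of $\ell+1$ values. Hence there is a matrix $\Gamma$ for which the class $\mathcal Z=\{Z:ZZ^\top=\Gamma\}$ has at least $2^{d\ell}(\ell+1)^{-d^2/2}$ members. This class is closed under negation. Alice and Bob receive matrices $X$ and $Y$, respectively, from
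$$\mathcal X=\{Z_1\oplus Z_2:Z_1,Z_2\in\mathcal Z\},\qquad|\mathcal X|\ge4^{d\ell}(\ell+1)^{-d^2}. \tag{2}$$

Let $g\in\mathbb R^{2\ell}$ have entries $g_k=g_{k+\ell}=2^{-k}$ for $1\le k\le\ell$. Define
$$W=(2\ell+1)I-\frac2q(\Gamma\oplus\Gamma),\qquad y(X,Y)=(Xg)^\top W^{-1}(Yg).$$
The matrix $W$ does not depend on the inputs. Since $\|\Gamma\|_\infty\le d\ell$, the subtracted term has norm at most $2\ell$. Therefore
$$\|W\|_\infty\le5\ell,\qquad\|W^{-1}\|_\infty\le1,\qquad|y|\le2d. \tag{3}$$

Now take variables $u\in\mathbb R^{2d}$, $w,w'\in\mathbb R^{2\ell}$, and $v,v'\in\mathbb R^\ell$. With the convention $v_{\ell+1}=0$, let
$$R(v,w)=\sum_{k=1}^{\ell}(16v_k-8v_{k+1}-w_k-w_{k+\ell})^2 .$$
Let $K(X,Y)$ be the symmetric matrix, indexed by these variables, of the quadratic form
$$Q=(2\ell+1)\|u\|_2^2+q\|w\|_2^2+q\|w'\|_2^2-2u^\top(Xw+Yw')+R(v,w)+R(v',w').$$

**Lemma IV.2.** *The matrix $K=K(X,Y)$ is admissible, and $(K^{-1})_{v_1',v_1}=y(X,Y)/(64q^2)$.*

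*Proof.* The largest off-diagonal magnitude is $16\cdot8=128$. We check the slacks.

- A $u$-row has diagonal $2\ell+1$ and off-diagonal absolute sum $2\ell$.
- A $w$-row has diagonal $d+26$ and off-diagonal absolute sum $d+25$ or $d+17$.
- The row of $v_k$ has diagonal and off-diagonal absolute sum $(256,160)$ for $k=1$, $(320,304)$ for $1<k<\ell$, and $(320,176)$ for $k=\ell$.

The primed rows are the same, so $K$ is admissible.

Since $XX^\top=YY^\top=\Gamma\oplus\Gamma$, completing squares gives
$$Q=u^\top Wu+q\|w-X^\top u/q\|_2^2+q\|w'-Y^\top u/q\|_2^2+R(v,w)+R(v',w').$$
Consider the Gaussian distribution with density proportional to $\exp(-Q/2)$. Its covariance is $K^{-1}$. Put $\zeta=w-X^\top u/q$ and $\eta_k=16v_k-8v_{k+1}-w_k-w_{k+\ell}$, and define $\zeta',\eta'$ in the same way. This change of variables is invertible. The last display shows that $u,\zeta,\zeta',\eta,\eta'$ are independent, and that $u$ has covariance $W^{-1}$.

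Solving the recurrence for $v$ yields
$$v_1=\frac1{8q}(Xg)^\top u+\frac18g^\top\zeta+\frac18\sum_{k=1}^\ell2^{-k}\eta_k ,$$
and similarly for $v_1'$. Only the terms in $u$ contribute to the covariance of $v_1$ and $v_1'$, which is therefore $y/(64q^2)$. ∎

### C. Communication Cost of the Inner Product

We first show that $y$ has negligible high-frequency content on every rectangle. The argument is a version of the double large sieve of Bombieri and Iwaniec [12].

**Lemma IV.3.** *For all $\mathcal A,\mathcal A'\subseteq\mathcal X$ and $T\le|t|\le T^9$,*
$$\Big|\sum_{X\in\mathcal A}\sum_{Y\in\mathcal A'}\chi\big(t\,y(X,Y)\big)\Big|\le T^{-d/2}|\mathcal X|^2 .$$

*Proof.* Let $J=2^{\ell-1}$, and let $\mathcal P\subset\mathbb R^{2d}$ consist of the vectors whose entries are odd multiples of $2^{-\ell}$. This is a translate of $J^{-1}\mathbb Z^{2d}$. The map $X\mapsto Xg$ is injective into $\mathcal P\cap[-1,1]^{2d}$, and we identify $\mathcal A,\mathcal A'$ with their images.

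The function $\psi(b)=\prod_{j}\frac{\pi^2}4\operatorname{sinc}^2(b_j/2)$ is nonnegative and is at least $1$ on $[-1,1]^{2d}$. Its Fourier transform is supported on $[-\frac12,\frac12]^{2d}$ and is bounded by $5^{2d}$. Denote the sum in the lemma by $\Sigma$. By the Cauchy-Schwarz inequality,
$$|\Sigma|^2\le|\mathcal A'|\sum_{a,a'\in\mathcal A}\ \sum_{b\in\mathcal P}\psi(b)\chi(\nu^\top b),\qquad\text{where }\nu=tW^{-1}(a-a').$$

By Poisson summation, the inner sum has magnitude at most $J^{2d}\sum_{k\in\mathbb Z^{2d}}|\hat\psi(Jk-\nu)|$. By (3), $\|\nu\|_\infty\le2T^9\le J/2$, so only $k=0$ can contribute. The inner sum is thus at most $(5J)^{2d}$ in magnitude, and it vanishes unless $\|\nu\|_\infty\le1/2$.

The latter condition implies $\|a-a'\|_\infty\le5\ell/(2T)$. For each $a$, it holds for at most $(1+5\ell J/T)^{2d}\le(6\ell J/T)^{2d}$ points $a'$. Consequently,
$$|\Sigma|^2\le|\mathcal X|^2(30\ell J^2/T)^{2d}\le|\mathcal X|^2(8\ell\,4^\ell/T)^{2d}.$$
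With (2), we get $|\Sigma|/|\mathcal X|^2\le(8\ell(\ell+1)^d/T)^d$. Both $8\ell$ and $(\ell+1)^d$ are at most $T^{1/4}$, which proves the lemma. ∎

**Lemma IV.4.** *Let $|\theta_0|,|\theta_1|\le T^{-3}$. Suppose that, for $j=0,1$, a randomized protocol outputs $j$ with probability at least $2/3$ whenever $|y(X,Y)-\theta_j|\le T^{-4}$. Then it uses more than $(d/2-16)\ell/10=\Omega(\ell^2/\log\ell)$ bits.*

*Proof.* Suppose otherwise, counting the output as part of the transcript. Let $p(X,Y)$ be the probability of output $1$, and take $X,Y$ independent and uniform in $\mathcal X$. For fixed random bits, the inputs with output $1$ form at most $T^{d/2-16}$ disjoint rectangles. Lemma IV.3 therefore gives
$$|\mathbb E\,\chi(ty)|\le T^{-16},\qquad|\mathbb E[p\,\chi(ty)]|\le T^{-16}\qquad\text{for }T\le|t|\le T^9. \tag{4}$$

Let $\kappa(x)=T^9\operatorname{sinc}^2(T^9x)$. This is a probability density with Fourier transform $\max\{0,1-|t|/T^9\}$, and $\kappa(x)\le T^{-9}x^{-2}$. Define
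$$\rho(\theta)=\mathbb E\,\kappa(\theta-y),\qquad\rho_1(\theta)=\mathbb E[p\,\kappa(\theta-y)].$$
By Fourier inversion and (4), the derivatives of both functions are bounded by
$$\int_{|t|\le T}2\pi|t|\,dt+T^{-16}\int_{|t|\le T^9}2\pi|t|\,dt=4\pi T^2 .$$
So their values at $\theta_0$ and $\theta_1$ are within $4\pi/T$ of their values at $0$.

For $|x|>T^{-4}$ we have $\kappa(x)\le1/T$. The correctness of the protocol thus implies
$$\rho_1(\theta_1)\ge\tfrac23\rho(\theta_1)-1/T,\qquad\rho_1(\theta_0)\le\tfrac13\rho(\theta_0)+1/T .$$
Replacing $\theta_0$ and $\theta_1$ by $0$ and subtracting, we obtain $\rho(0)=O(1/T)$.

On the other hand, the two blocks in (2) make $y$ a sum of two independent, identically distributed, symmetric variables. Its characteristic function is nonnegative, so $\rho$ attains its maximum at $0$. Since $|y|\le2d$, the integral of $\rho$ over $[-2d-1,2d+1]$ is at least $\int_{-1}^1\kappa\ge1/2$. Hence $\rho(0)\ge1/(8d+4)$, a contradiction for large $\ell$. ∎

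### D. Lower Bounds for the Two Measures

**Theorem IV.5.** *There are constants $c>0$ and $r_0$ such that the following holds for all $n>r\ge r_0$, both for $\Phi=F$ and for $\Phi=E$. Consider connected $n$-node signed graphs with $\dim\ker H=r$ and opinions in $\{0,\pm1\}$. Approximating $\Phi$ within a factor $2^{cr}$ on these inputs requires*

1. *$\Omega(r^2/\log r)$ bits of two-party communication;*
2. *$\Omega(r/(\beta^2\log r))$ calls, for an oracle algorithm making $\beta$-bit calls;*
3. *$\Omega(r^2/(k\log r))$ bits of memory, for an algorithm making $k$ passes over a stream of the edges.*

*For $r=n-1$, the graphs have exactly one edge of the sign measured by $\Phi$.*

*Proof.* We first treat $E$. Choose the largest $\ell$ for which $n_0=2048(2d+6\ell)+2\le r$. Then $\ell=\Theta(r)$. Build $\mathcal B_1(K(X,Y))$ with $i_0=v_1$, and make all its edges positive. Alice can construct the edges arising from $X$, and Bob those arising from $Y$. All other edges, the degrees, and $s$ are fixed.

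Add a negative edge between $o_{v_1'}$ and $o'_{v_1'}$. Attach to one hub a path of $n-n_0$ new nodes with internal opinion $0$. Make $n-r-1$ of its edges negative and the rest positive. The resulting graph $\mathcal G$ is connected and bipartite. Its negative edges form a forest with $n-r$ edges and maximum degree at most $2$. Thus $\dim\ker L^-=r$ and $L^-\preceq4I$.

The vector $z^0=(I+L^+)^{-1}s$ is the vector $x$ of Lemma IV.1, extended by zeros along the path. By Lemma IV.2,
$$\|B^-z^0\|_2=2|\xi_{v_1'}|=\frac{|y|}{128q^2}.$$
From $(I+L^++L^-)z=s$ we obtain
$$\big(I+B^-(I+L^+)^{-1}(B^-)^\top\big)B^-z=B^-z^0 .$$
The matrix in parentheses has its eigenvalues in $[1,5]$. Therefore
$$\frac15\cdot\frac{|y|}{128q^2}\le\sqrt{E(\mathcal G,s)}\le\frac{|y|}{128q^2}.$$

The values of $E$ in the cases $|y|\le T^{-4}$ and $|y-T^{-3}|\le T^{-4}$ are thus separated by a factor of at least $(T-1)^2/25$. An approximation within a factor $T/10$ distinguishes the two cases, and $T/10\ge2^{cr}$ for a suitable constant $c$. Lemma IV.4 now proves 1).

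The negative edges are fixed, and all private edges lie among $n_0\le r$ nodes. Hence Lemma II.2 gives 2). The players can simulate a streaming algorithm by exchanging its memory twice per pass, which gives 3).

Finally, let $\Pi$ be the diagonal matrix with $+1$ on one side of $\mathcal G$ and $-1$ on the other. Let $\bar{\mathcal G}$ be $\mathcal G$ with all signs reversed. Its positive and negative Laplacians are $\Pi L^-\Pi$ and $\Pi L^+\Pi$. Thus $F(\bar{\mathcal G},\Pi s)=E(\mathcal G,s)$, with the same nullity, and all three bounds transfer to $F$. ∎

Theorems III.4 and IV.5 match up to factors polylogarithmic in $n$. For calls of $O(\log n)$ bits this holds for every $r$, and for communication it holds whenever $r\ge\sqrt n$.

**Remark 1.** On the unsigned graph $\mathcal B_1(K(X,Y))$, the expressed opinion of $o_{v_1'}$ is $y/(256q^2)$. Apply Lemma IV.4 with $\theta_0=-T^{-3}$ and $\theta_1=T^{-3}$. It follows that finding the sign of one entry of $(I+L)^{-1}s$ needs $\Omega(n^2/\log n)$ bits even on unsigned graphs, when $s$ has entries in $\{0,\pm1\}$.

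## V. Exact Opinion Optimization

The second algorithm of [3] also has an additive guarantee. In this section, we show that removing it is costly as well.

### A. Problem Statement

The overall opinion is $\mathbf 1^\top z=h^\top s$, where $h=M^{-1}\mathbf 1$ is the vector of structure centralities. The problem OpinionMax [3] is to change at most $k$ entries of $s$, within $[-1,1]$, so as to maximize the overall opinion. The best gain available at node $i$ is $|h_i|-s_ih_i$.

On unsigned graphs $h=\mathbf 1$, so the problem can be solved without looking at the edges. On signed graphs, one solver call gives any inverse-polynomial additive error [3]. The next lemma shows that negative edges allow $h$ to encode the solution of any admissible system.

**Lemma V.1.** *Take $\mathcal B_3(K)$, $s$, and $x$ from Lemma IV.1. Attach four new leaves to each node $i$, with $s_i+1$ of the four edges positive and the others negative. In the resulting signed graph, $h_i=x_i$ at every old node $i$. A leaf attached to $i$ with sign $\tau$ has centrality $(1+\tau x_i)/2$.*

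*Proof.* The stated values satisfy the equation $2h_{\rm leaf}-\tau h_i=1$ of each leaf. A leaf contributes $h_i-\tau h_{\rm leaf}=(x_i-\tau)/2$ to the equation of its neighbor $i$. The four signs at $i$ sum to $2s_i-2$. Hence
$$(Mh)_i=\big((3I+L_{\mathcal B})x\big)_i-(s_i-1)=1 .$$
∎

### B. Communication and Solver Calls

**Theorem V.2.** *On connected signed graphs with at most $n$ nodes, each of the following tasks requires $\Omega(n^2/\log n)$ bits of two-party communication:*

1. *finding the sign of the structure centrality of a given node, promised to be nonzero;*
2. *solving OpinionMax exactly with $k=1$ and opinions in $\{-1,0\}$.*

*An oracle algorithm for either task needs $\Omega(n/(\beta^2\log n))$ calls of $\beta$ bits, even if it is given $L^-$.*

*Proof.* Apply Lemma V.1 to $K(X,Y)$, with $i_0=v_1$ and $\ell=\Theta(n)$. The leaves and their signs do not depend on the inputs. The node $o=o_{v_1'}$ has $h_o=y/(256q^2)$. Lemma IV.4, with $\theta_0=-T^{-3}$ and $\theta_1=T^{-3}$, proves the bound for 1).

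For 2), diagonal dominance gives $\|x\|_\infty\le1/3$. So every centrality has magnitude at most $2/3$. The node $o$ has one positive leaf and three negative leaves. As the input to OpinionMax, assign opinion $-1$ to the positive leaf and to one negative leaf, and opinion $0$ to all other nodes.

The gains of these two leaves are $1+h_o$ and $1-h_o$. Every other gain is at most $2/3$. The optimal choice therefore reveals the sign of $h_o$. The bounds on calls follow from Lemma II.2. ∎

Both bounds are tight up to polylogarithmic factors when $\beta=O(\log n)$, since $O(n^2)$ bits or $O(n)$ products reveal the whole graph.

### C. A Barrier for the Running Time

The *minimum witness product* of matrices $X,Y\in\{0,1\}^{N\times N}$ lists, for every pair $(i,j)$, the least $a$ with $X_{ia}=Y_{aj}=1$, if there is one. We know of no algorithm that computes it with the exponent of matrix multiplication; see [13] and, for recent progress, [14].

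**Theorem V.3.** *Suppose that OpinionMax with an unrestricted budget $k$ can be solved exactly in randomized time $\tilde O(m^{1+\eta})$, where $\eta\ge0$. Then the minimum witness product can be computed in randomized time $\tilde O(N^{(1+\eta)\omega})$.*

*Proof.* By simultaneous binary search, it suffices to decide for all $(i,j)$ whether there is a witness $a\le\theta_{ij}$, for given integers $0\le\theta_{ij}\le N$.

We use acyclic circuits with one source of positive value. Every other gate takes a signed sum of at most two distinct gates and divides it by $8$. An empty sum is $0$. Each gate feeds at most two others.

Fix $Y$ and unfold a recursive bilinear matrix multiplication algorithm with its denominators cleared. It computes a positive multiple of $ZY$ from $Z$ by $O(N^\omega)$ additions, subtractions, and multiplications by known $O(\log N)$-bit integers. Expand the multiplications into additions. Insert copy gates so that the fan-out is at most two and every wire joins consecutive layers. The circuit has size $\tilde O(N^\omega)$ and polylogarithmic depth. Dividing every gate by $8$ changes all outputs by the same positive factor.

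Attach to the source a chain of $2N+1$ gates, whose values are proportional to $8^{-1},\dots,8^{-2N-1}$. Distribute these values through copy trees of equal depth $O(\log N)$. Up to a common positive factor, this supplies the inputs $Z_{ia}=X_{ia}64^{-a}$ and the thresholds $64^{-\theta_{ij}}/8$. Delay the thresholds by the depth of the multiplication circuit, and subtract them from its outputs. Output $(i,j)$ is now a positive multiple of
$$\sum_{a=1}^NX_{ia}Y_{aj}64^{-a}-\tfrac18\,64^{-\theta_{ij}} .$$
This is positive if there is a witness $a\le\theta_{ij}$. Otherwise it is negative, because $1/63<1/8$.

Let $A$ be the matrix whose row for each gate lists the signs of its inputs, and let $i_0$ be the source. Put $K=(8I-A)^\top(8I-A)$. Its diagonal entries lie in $[64,66]$, and its off-diagonal absolute row sums are at most $34$. So $K$ is admissible.

Since row $i_0$ of $A$ is zero, the vector $\xi=(4K)^{-1}e_{i_0}$ satisfies $(8I-A)\xi=e_{i_0}/32$. It therefore lists the gate values. Lemma V.1 turns these values into structure centralities of a graph with $\tilde O(N^\omega)$ edges. With all opinions zero and $k=n$, an optimal solution of OpinionMax assigns $\operatorname{sign}h_i$ to every node with $h_i\ne0$. This answers all the queries. The error probability is reduced by $O(\log N)$ repetitions. ∎

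The proof uses only the signs of $(I+L)^{-1}\mathbf 1$. Extending the almost-linear time entrywise solver of [5] to signed graphs would therefore compute minimum witness products in time $N^{\omega+o(1)}$.

## VI. Related Work

**Measures and optimization in the FJ model.** Xu, Bao, and Zhang [4] used Laplacian solvers to evaluate FJ measures with relative error on unsigned graphs. Xu et al. [2] studied opinion maximization on signed networks. The closest work to ours is [3], which defined $F$, $E$, and the form of OpinionMax used here, and gave additive guarantees for them. Later sampling and sublinear-time algorithms [15], [16] estimate individual entries of the forest matrix or of the equilibrium. We are not aware of an earlier nearly-linear time relative guarantee, or of a lower bound of the present kind, for $F$ or $E$.

**Accurate solution of linear systems.** Farfan, Ghadiri, and Yang [5] obtain entrywise relative error in almost-linear time when the off-diagonal entries are nonpositive and the right-hand side is nonnegative. Their result does not apply here, because the double cover expresses a signed opinion as a difference of such entries. Our algorithms combine the invariance in Lemma III.1 with known techniques: integer-residual refinement [7], sketched regression [17], and exact solving [6]. Recovering a short residual from a few digits of long numbers also appears in [6] and [18].

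**Lower bounds.** Query lower bounds for local diagonally dominant solvers are given in [16] and [19]. Quadratic communication bounds are known for solving general linear systems [20]. Sami and Twigg [21] prove lower bounds for stationary probabilities of Markov chains, in a model where the chain is also the communication network. Our bounds concern one output bit of the polynomially conditioned system $I+L$ on a simple undirected graph.

The hardness of accurately comparing an inner product with a threshold is not new. In constant dimension it was shown by Hatami, Hosseini, and Lovett [22] and by Ahmed et al. [23]. Ghadiri et al. [18] studied accurate inner products in higher dimension, and their resulting bound for linear feasibility restricts the number of rounds when the dimension grows. Lemma IV.4 belongs to this line of harmonic-analytic arguments. We prove it separately because we need growing dimension, unrestricted interaction, and inputs confined to one Gram class.

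## VII. Conclusion

In this paper, we asked whether the two parts of the disagreement in the signed FJ model are harder to approximate with relative error than their sum. For solver calls and for communication they are, and the nullity $r$ governs the difference. For opinions of logarithmic length, we gave an algorithm with running time $\tilde O(m+\min\{mr,r^\omega\})$. We determined the number of calls up to polylogarithmic factors, and did the same for communication when $r\ge\sqrt n$. We also showed that exact opinion maximization needs nearly quadratic communication once negative edges are allowed.

Two questions remain open. We do not know whether an algorithm with unrestricted access to the graph can approximate $F$ and $E$ with relative error in nearly-linear time for every $r$. We also do not know whether the logarithmic factor in the communication lower bound can be removed.
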